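# Deep Networks Are Learnable from Their Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained only on wrongly labeled adversarial examples can be accurate on clean data. This experiment is the main evidence that adversarial perturbations carry class features. Existing explanations cover one-hidden-layer networks, and they need either a linear decision boundary or an agreement condition. We treat networks of any depth with nonlinear boundaries.

For any data observed with Gaussian noise and any smooth network with bounded spectral norms, we prove that adversarial examples and clean samples have the same rare events. The bounds do not depend on dimension or width. Consequently, every student that learns the mislabeled data attains the attacked network's accuracy minus its robust accuracy, up to a vanishing remainder. The student's architecture and optimizer are arbitrary. For much larger perturbations, where fitting the data provably does not suffice, we show that margin maximization recovers a bias-free teacher on arbitrary data. Finally, we give a task that needs exponentially many statistical queries on correctly labeled data, but that a ReLU network learns in polynomial time from mislabeled adversarial examples.

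## 1 Introduction

Ilyas et al. (2019) proposed that adversarial perturbations are class features that humans do not perceive. Their evidence is the following experiment.

> **Definition 1.1 (Learning from adversarial perturbations, informal).** Take a classifier, called the *teacher*. Perturb each sample slightly so that the teacher assigns it to a different class, and record that class as its label. Train a new classifier, called the *student*, on these pairs alone. Test the student on unperturbed samples with their true labels.

The student performs far above chance. Kumano et al. (2024a) gave the first proof of this effect, for one-hidden-layer leaky ReLU networks on nearly orthogonal samples. In that setting the decision boundary is linear, all perturbations are parallel, and their norm is $O(\sqrt{d/N})$ for $N$ samples in dimension $d$. Kumano et al. (2024b) allowed any data for wide two-layer networks in the lazy regime. Their conclusion requires an *agreement condition*: explicit surrogates for the teacher and the student must have the same sign at the test point.

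Both proofs compute the student's decision function, which is out of reach for general deep networks. We study the adversarial dataset itself and obtain conclusions that hold for all students at once. Our contributions are as follows.

- **Any depth and any student.** A gradient attack on a smooth network changes the probabilities of rare events by a dimension-free amount (Theorem 4.1). This gives transferability (Corollary 4.2) and our main result (Theorem 4.3). With every label flipped,
$$\text{student's accuracy}\ \ge\ \text{teacher's accuracy}-\text{teacher's robust accuracy}-o(1).$$
No agreement condition is needed. Proposition 4.4 shows that the robust accuracy, the perturbation size and our measure of curvature must all appear in the bound.
- **Large perturbations.** For perturbations of norm $\Theta(\sqrt d)$, the teacher maximizes a margin on the randomly labeled dataset, and near-maximizers reproduce its nonlinear boundary (Theorem 4.5). This holds for bias-free networks on arbitrary data. Under a Poincaré inequality, a version holds for flipped labels.
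- **More than labels.** Mislabeled adversarial examples can be exponentially easier to learn from than correctly labeled samples (Theorem 4.7).

## 2 Related Work

The interpretation of Definition 1.1 is debated. In the discussion collected by Engstrom et al. (2019), Wallace viewed it as distillation, and Nakkiran constructed adversarial examples that teach nothing useful. Li et al. (2023) found that non-robust features are of little use to self-supervised learners. The distillation view leaves the main step open, because the student is trained and tested on different distributions. These can be nearly disjoint even for a small smooth attack (Proposition 4.4(c)). We prove that the layered structure of a network prevents this.

Fawzi et al. (2018) used Gaussian isoperimetry to show that transferable perturbations exist. Yang et al. (2021) derived transferability from the assumption that an attack barely changes the data distribution. We prove a two-sided property of this kind for gradient attacks, and we allow the two distributions to be far apart in total variation. Bartlett et al. (2021) proved that gradient attacks succeed on random deep networks, and Rabinovich and Weiss (2026) did so for trained networks on data in a subspace. These works do not address learning from the resulting examples.

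Several of our tools come from elsewhere.

- Hilbert–Schmidt Jacobians are central to nonlinear Gaussian changes of variables (Ramer, 1974; Cruzeiro, 1983; Üstünel and Zakai, 2000). Lemma A.1 is a quantitative variant of their arguments for non-Gaussian data.
- Singla and Feizi (2020) used the layerwise Hessian formula to bound spectral norms.
- The margin in Section 4.3 is the penalized adversarial objective of Sinha et al. (2018). Our analysis of it is a form of Kantorovich duality, as in the estimation of transport maps (Hütter and Rigollet, 2021) and in Lipschitz classification (Serrurier et al., 2021).
- Section 4.4 uses the statistical query argument of Blum et al. (1994), the hardness of periodic targets (Song et al., 2017), and layerwise training (Damian et al., 2022).

## 3 Preliminary

### 3.1 Settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $Dv$ for a Jacobian, and $a_+=\max(a,0)$. All sets and maps are Borel.

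**Data.** A clean example is a pair $(x,y)\in\mathbb R^d\times[C]$ with $x\sim\mu$. For two classes we use the labels $\pm1$. The accuracy of a classifier $G$ is $\mathrm{Acc}(G)=\mathbb P[G(x)=y]$.

> **Assumption 3.1.** The law $\mu$ has a positive density $p$, and $\ln p(x)+\|x\|^2/(2\sigma^2)$ is convex.

This holds for $x=x_0+\sigma\xi$, where $x_0$ has *any* distribution and $\xi\sim\mathcal N(0,I)$ is independent of it. Indeed, $p(x)e^{\|x\|^2/2\sigma^2}$ is then a mixture of exponentials of affine functions, and so it is log-convex. The assumption therefore covers both noisy natural samples and pure Gaussian noise.

**Attack.** The teacher is a classifier $F:\mathbb R^d\to[C]$ with class scores $f_t$. In the binary case, $F=\operatorname{sgn}f$ and $f_t=tf$. The attack toward class $t$ has budget $\epsilon>0$ and takes $J$ gradient steps:
$$T_t=S_t^J,\qquad S_t(x)=x+\frac{\epsilon}{J}v_t(x),\qquad v_t=\Pi(\nabla f_t/\gamma).$$
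Here $\gamma>0$, and $\Pi$ is the Euclidean projection onto a closed convex subset of the unit ball. The unit ball itself gives the normalized gradient wherever $\|\nabla f_t\|\ge\gamma$. A cube gives a clipped sign attack, and an $L_1$ ball gives a sparse attack. We use only the following properties.

> **Assumption 3.2.** Each $v_t$ is $\kappa$-Lipschitz, $\|v_t\|\le1$, and $\|Dv_t\|_F\le H$ almost everywhere. The number of steps satisfies $J\ge8\epsilon\kappa$.

**Robust Accuracy.** Each $S_t$ is a bijection, by the contraction principle. Its inverse sends $x$ to the solution of $x'=x-(\epsilon/J)v_t(x')$. Thus $T_t^{-1}$ is the untargeted attack away from class $t$, taken with implicit steps, and it also has budget $\epsilon$. We define the set of non-robust inputs and the robust accuracy with respect to this attack:
$$\mathcal U=\{x:F(T_{F(x)}^{-1}x)\ne F(x)\},\qquad \mathrm{Rob}(F)=\mathbb P[F(x)=y,\ x\notin\mathcal U].$$

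> **Definition 3.3 (Learning from adversarial perturbations).** Draw $x\sim\mu$ and a uniform target $y^{\rm adv}\in[C]\setminus\{F(x)\}$. Set $x^{\rm adv}=T_{y^{\rm adv}}(x)$. The attack *succeeds* if $F(x^{\rm adv})=y^{\rm adv}$. The student receives the successful pairs $(x^{\rm adv},y^{\rm adv})$ among $N$ independent draws. Its error on the mislabeled distribution is
> $$\mathrm{err}(G)=\mathbb P[F(x^{\rm adv})=y^{\rm adv}\ne G(x^{\rm adv})].$$

Every training label differs from the teacher's label for the underlying sample. For two classes, this is the flipped label scenario.

### 3.2 Curvature of Deep Networks

A $\kappa$-Lipschitz vector field can have $H$ as large as $\kappa\sqrt d$. Attacks on neural networks avoid this factor.

> **Lemma 3.4.** The bounds on $v_t$ in Assumption 3.2 hold in both of the following cases.
>
> (a) Let $f_t(x)=\langle a_t,h_L\rangle$, where $h_0=x$ and $h_l=\phi(W_lh_{l-1}+b_l)$. Suppose that $\phi\in C^2$, $|\phi'|\le1$, $|\phi''|\le\beta$, and $\|W_l\|,\|a_t\|\le B$ with $B\ge1$. Then one can take $\kappa=H=\beta LB^{2L+1}/\gamma$.
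>
> (b) Let each $f_t$ be any $\Lambda$-Lipschitz function, and let the attack use the gradient of $\mathbb E_\xi f_t(x+r\xi)$, where $\xi\sim\mathcal N(0,I)$. Then one can take $\kappa=H=\Lambda/(r\gamma)$.

Neither bound involves the dimension, the widths, or the way the teacher was trained. Case (a) covers tanh and softplus and, after rescaling, GELU and SiLU. Case (b) covers ReLU networks under the smoothed-gradient attack (Wu et al., 2018).

## 4 Theoretical Results

### 4.1 Perturbations as Class Features

Assumptions 3.1 and 3.2 hold throughout Sections 4.1 and 4.2, and the proofs are in Appendix A. Put $K=\sqrt{\sigma^{-2}+4H^2}$, and define the nondecreasing function
$$\Psi(q)=\exp\Big(-\tfrac12\big(e^{-3\epsilon\kappa}\sqrt{2\ln(1/q)}-\epsilon K\big)_+^2\Big),$$
with $\Psi(0)=0$ and $\Psi(q)=1$ for $q\ge1$. It vanishes polynomially as $q\to0$ and does not depend on $d$.

> **Theorem 4.1 (Adversarial and clean samples have the same rare events).** For every class $t$, every integer $j$ with $|j|\le J$, and every $A\subset\mathbb R^d$, we have $\mu(S_t^jA)\le\Psi(\mu(A))$. In particular,
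> $$\mathbb P[T_tx\in A]\le\Psi\big(\mathbb P[x\in A]\big),\qquad \mathbb P[x\in A]\le\Psi\big(\mathbb P[T_tx\in A]\big).$$

This is a precise form of the feature hypothesis. By the first inequality, the attack cannot create a pattern that clean data almost never show. By the second, every pattern that is common in clean data also occurs among the adversarial examples. The theorem also explains when adversarial examples deceive and transfer.

> **Corollary 4.2 (Success and transferability).**
>
> (a) Consider two classes. Suppose that $\Pi$ projects onto the unit ball and $\|\nabla^2f\|\le\gamma\kappa$. Then the failure probability of the attack and $1-\mu(\mathcal U)$ are both at most
> $$\mu(|f|\ge\gamma\epsilon/2)+2J\,\Psi\big(\mu(\|\nabla f\|<\gamma)\big).$$
>
> (b) Every classifier $G$ satisfies $\mathrm{err}(G)\le2\Psi(\mu(G\ne F))$.

By (b), a model that agrees closely enough with the teacher on clean data is deceived by the same examples, and into the same classes.

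### 4.2 Learning from Small Perturbations

> **Theorem 4.3 (Every student inherits the non-robust accuracy of the teacher).** Every classifier $G$ satisfies
> $$\mu\big(\mathcal U\cap\{G\ne F\}\big)\le C\,\Psi\big((C-1)\,\mathrm{err}(G)\big),$$
> and hence
> $$\mathrm{Acc}(G)\ \ge\ \mathrm{Acc}(F)-\mathrm{Rob}(F)-C\,\Psi\big((C-1)\,\mathrm{err}(G)\big).\tag{1}$$
> Moreover, let $\mathcal G$ be a class of students whose error sets $\{(z,t):G(z)\ne t\}$ have VC dimension $V$, with $1\le V\le N$. With probability at least $1-\delta$, every $G\in\mathcal G$ that fits the training set of Definition 3.3 satisfies
> $$\mathrm{err}(G)\le\frac2N\Big(V\log_2\frac{2eN}{V}+\log_2\frac2\delta\Big).$$

Inequality (1) makes no assumption on the student. Since $\mathrm{err}(G)$ can be measured on held-out adversarial examples, it also applies to overparameterized networks, in the lazy regime or outside it.

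**Sample Size.** The remainder in (1) is at most $\eta\in(0,1)$ once
$$(C-1)\,\mathrm{err}(G)\le\exp\Big(-\tfrac12e^{6\epsilon\kappa}\big(\epsilon K+\sqrt{2\ln(C/\eta)}\big)^2\Big).$$
So $N=O(V+\ln(1/\delta))$ draws suffice. The hidden factor is independent of the dimension and polynomial in $1/\eta$.

**Complete Recovery.** In the setting of Corollary 4.2(a), let $\mu=\mathcal N(0,\sigma^2I)$, $\mathbb Ef=0$ and $\gamma\le\|\nabla f\|\le\Lambda$. Gaussian concentration gives $1-\mu(\mathcal U)\le2e^{-\gamma^2\epsilon^2/(8\Lambda^2\sigma^2)}$. A budget independent of $d$ therefore lets the student match a deep teacher on 99% of inputs. The perturbation is then only an $O(d^{-1/2})$ fraction of the input norm.

**Visibly Wrong Labels.** Consider a Gaussian version of the model of Tsipras et al. (2019). The first coordinate is strongly correlated with $y$, and each of the others is weakly correlated with it. An observer reads the first coordinate, while the teacher averages the rest. The attack does not change what the observer reads, so most training labels look wrong. Theorem 4.3 applies with $\kappa=H=0$.

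> **Proposition 4.4 (Sharpness).**
>
> (a) *The robust accuracy must be subtracted.* Some $G$ has $\mathrm{err}(G)=0$ and differs from $F$ everywhere outside $\mathcal U$.
>
> (b) *The budget must be limited.* Let $\mu=\mathcal N(0,\sigma^2I)$, $y=F(x)=\operatorname{sgn}x_1$ and $v_t=te_1$. Suppose that $\epsilon\ge\sigma(\sqrt{2\ln N}+2r)$ with $r>0$. With probability at least $1-2e^{-r^2/2}$, all $N$ attacks succeed and the data are fitted by a four-unit ReLU network whose accuracy is at most $2e^{-r^2/2}$.
>
> (c) *$H$ cannot be replaced by $\kappa$.* There are teachers with $\sigma=1$, $\kappa=1/2$, $\epsilon=1/4$ and $\mathrm{Acc}(F)-\mathrm{Rob}(F)=\Omega(1)$, and students for which $\mathrm{err}(G)\to0$ and $\mathrm{Acc}(G)\to0$ as $d\to\infty$.

For the teacher in (b), the remainder in (1) vanishes if $N/V\to\infty$ and $\epsilon\le(1-c)\sigma\sqrt{2\ln(N/V)}$ for a fixed $c>0$. The threshold $\sigma\sqrt{2\ln N}$ is therefore exact to leading order when $V=N^{o(1)}$.

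### 4.3 Learning from Large Perturbations

Above this threshold, a guarantee needs an inductive bias. In Kumano et al. (2024a), the bias is toward a large margin. We show that a margin in input space suffices at any depth. The proofs are in Appendix B.

We now drop Assumptions 3.1 and 3.2. Let $\mu$ be any law with a finite second moment, possibly an empirical distribution. Let $f$ and $g$ be Lipschitz scores of a binary teacher and student, with $f$ differentiable $\mu$-almost everywhere. The attack is a single step, and no example is discarded:
$$x^{\rm adv}=x+\epsilon\,y^{\rm adv}\nabla f(x).$$
Define the margin of $g$ and its average by
$$m_g(z,t)=\min_u\Big\{t\,g(z+u)+\frac{\|u\|^2}{2\epsilon}\Big\},\qquad M(g)=\mathbb E\,m_g(x^{\rm adv},y^{\rm adv}).$$
The objective $M$ depends only on the mislabeled data. Maximizing it is the same as minimizing the deficit
$$\Delta(g)=\mathbb E[y^{\rm adv}f(x)]+\frac\epsilon2\,\mathbb E\|\nabla f(x)\|^2-M(g).$$
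We call a function $h$ *$\epsilon$-flat* if, for $\mu$-almost every $x$ and every $u$,
$$|h(x+u)-h(x)-\langle\nabla h(x),u\rangle|\le\|u\|^2/(2\epsilon).$$
We call $h$ *homogeneous* if $h(rx)=rh(x)$ for all $r\ge0$. Bias-free ReLU and leaky ReLU networks of any depth are homogeneous.

> **Theorem 4.5 (Margin maximization recovers the teacher).**
>
> (a) If $f$ is $\epsilon$-flat, then $\Delta(f)=0$. For every $f$, we have $\Delta(f)=o(\epsilon)$ as $\epsilon\to0$.
>
> (b) *Random labels, any data.* Let $y^{\rm adv}$ be uniform on $\{\pm1\}$ and independent of $x$. Then $\Delta(g)\ge0$ for every $g$. If $f$ and $g$ are homogeneous, then, with $0/0=0$,
> $$\mathbb E\,\frac{(g(x)-f(x))^2}{\|x\|^2}\le\frac{4\Delta(g)}{\epsilon}.$$
>
> (c) *Any balanced labels.* Let $y^{\rm adv}$ depend on $x$ in any way, with $\mathbb Ey^{\rm adv}=0$. Suppose that $\mu$ has a density and $\operatorname{Var}_\mu h\le c_\mu^2\,\mathbb E\|\nabla h\|^2$ for all Lipschitz $h$. Then every $\epsilon$-flat $g$ satisfies
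> $$\sqrt{\operatorname{Var}_\mu(g-f)}\le\frac{4c_\mu^2}{\epsilon}+2c_\mu\sqrt{\frac{\Delta(g)_+}{\epsilon}}.$$

In case (b), Markov's inequality gives, for every $\theta>0$,
$$\mu(\operatorname{sgn}g\ne\operatorname{sgn}f)\le\mu\big(|f(x)|\le\theta\|x\|\big)+\frac{4\Delta(g)}{\epsilon\theta^2}.$$
In particular, if a homogeneous teacher is $\epsilon$-flat, every homogeneous maximizer of $M$ equals it almost everywhere on the clean data.

**Perturbation Constraint.** Let $f$ be homogeneous and $C^2$ away from the origin. An example is $\|x\|\,h(x/\|x\|)$ for any smooth deep network $h$. Let $\Lambda$ and $\Lambda'$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$ on the unit sphere. The Taylor remainder at $x$ is at most $\Lambda'\|u\|^2/\|x\|$ if $\|u\|\le\|x\|/2$, and at most $2\Lambda\|u\|\le4\Lambda\|u\|^2/\|x\|$ otherwise. Hence, if the data satisfy $\|x\|\ge R_{\min}$, the teacher is $\epsilon$-flat for all
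$$\epsilon\le R_{\min}/\max(2\Lambda',8\Lambda).$$
For inputs of norm $\Theta(\sqrt d)$ and constant $\Lambda,\Lambda'$, this allows $\epsilon=\Theta(\sqrt d)$ at every sample size.

Some restriction on curvature is necessary. Let $\mu$ be uniform on the edge midpoints of the rhombus with vertices $(\pm2,0)$ and $(0,\pm4)$. Choose a homogeneous $f$ such that $\epsilon\nabla f$ at each midpoint is half of the counterclockwise edge vector. Then $f\neq0$ on the data, but $x^{\rm adv}$ is a uniform vertex independent of its label. The teachers $f$ and $-f$ thus generate the same distribution.

**Flipped Labels.** Part (c) covers $y^{\rm adv}=-y$ for balanced classes. We have $c_\mu=O(1)$ for standard Gaussian noise and for uniform noise on $[-1,1]^d$. With $\epsilon=\Theta(\sqrt d)$, every maximizer over a class of $\epsilon$-flat networks that contains the teacher therefore recovers $f$, up to an additive constant, with error $O(d^{-1/2})$.

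> **Corollary 4.6 (Ordinary losses, finite samples and gradient ascent).**
>
> (a) Let $f$ be the signed distance to the teacher's decision boundary, and suppose that $f(x\pm\epsilon\nabla f(x))=f(x)\pm\epsilon$ almost surely. Then every 1-Lipschitz $g$ satisfies
> $$\Delta(g)\le\mathbb E[y^{\rm adv}f(x^{\rm adv})]-\mathbb E[y^{\rm adv}g(x^{\rm adv})].$$
> If also the exponential loss $\mathbb Ee^{-y^{\rm adv}g(x^{\rm adv})}$ is at most that of $f$, then $\Delta(g)\le2\ln\mathbb Ee^{|f(x)|}$.
>
> (b) Let $f$ and all $g\in\mathcal G$ be homogeneous and $\Lambda$-Lipschitz. Suppose that $\|x\|\le R$ and $\epsilon\Lambda\le R$, and that $\mathcal G$ has a $\zeta$-net of size $Q$ in the uniform norm on the unit sphere. With probability at least $1-\delta$, every maximizer $\hat g$ of the average margin on $N$ independent examples satisfies
> $$\Delta(\hat g)\le\inf_{\mathcal G}\Delta+16R\zeta+6\Lambda R\sqrt{2\ln(2Q/\delta)/N}.$$
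>
> (c) With $f$, $R$ and $\epsilon$ as in (b), let $\mathcal G=\{\langle a,\Phi(\cdot)\rangle:\|a\|\le\Lambda\}$ for a homogeneous 1-Lipschitz feature map $\Phi$. Then $N$ steps of averaged projected stochastic gradient ascent on $M$ give $\mathbb E\Delta(\hat g)\le\inf_{\mathcal G}\Delta+4\Lambda R/\sqrt N$.

The attack in (a) extends the geometry-inspired attack of Kumano et al. (2024a) to curved boundaries. For this attack, an ordinary loss under a Lipschitz constraint controls the deficit, and no inner minimization is needed.

### 4.4 Perturbations Can Teach More Than Labels

So far the student has recovered information that clean labels would also supply. We now show that perturbations can expose a feature that clean labels hide. The proof is in Appendix C.

Let $\psi$ be the 1-periodic function with $\psi(s)=s$ on $[-\frac38,\frac38]$ and $\psi(s)=3(\frac12-s)$ on $[\frac38,\frac58]$. For an unknown unit vector $w$, set
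$$x\sim\mathcal N(0,I),\qquad f_w(x)=\psi(\sqrt d\,\langle w,x\rangle),\qquad y=\operatorname{sgn}f_w(x).$$
Outside an event of probability $2e^{-d/2}$, the teacher $f_w$ coincides with a ReLU network of width $O(d)$. We flip every label and take one normalized gradient step:
$$y^{\rm adv}=-y,\qquad x^{\rm adv}=x+\epsilon\,y^{\rm adv}\frac{\nabla f_w(x)}{\|\nabla f_w(x)\|},\qquad\epsilon=\frac1{2\sqrt d}.$$

The student is the network
$$g(z)=\sum_{j=1}^{8d}\sum_{r=\pm1}a_{jr}\big(\langle w_{jr},z\rangle+j/8\big)_+,$$
initialized at $w_{jr}=0$ and $a_{jr}=r$. It is trained with the hinge loss in two stages, with $N=d^8$. First, the weights $w_{jr}$ take one gradient step of size $4d$ on a batch of $N$ adversarial examples. Then the weights $a_{jr}$ take $N$ stochastic gradient steps of size $d^{-7/2}$ on fresh adversarial examples, and these iterates are averaged.

A *statistical query* of tolerance $\tau$ returns $\mathbb E\,q(x,y)$ up to an error $\tau$, for a function $q$ with $|q|\le1$. This model includes gradient descent on any architecture when the gradient coordinates are bounded and known up to $\tau$.

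> **Theorem 4.7 (Exponential advantage over correctly labeled data).**
>
> (a) For every $w$, the attack succeeds almost surely, and the trained student has expected clean accuracy $1-O(d^{-1/2})$.
>
> (b) Let $d$ be large, and consider any algorithm that makes at most $e^{d/100}$ statistical queries of tolerance $e^{-d/100}$ to the clean pair $(x,y)$. For some $w$ and some valid answers, its expected clean accuracy is at most $\frac12+e^{-d/100}$.

The direction $w$ is visible in the single mean $\mathbb E[y^{\rm adv}x^{\rm adv}]$, so the gap comes from the data rather than from the query model. Learning from perturbations is therefore not always explained by the transfer of the teacher's labels.

## 5 Conclusion and Limitation

We showed that learning from adversarial perturbations does not rely on shallow networks, orthogonal data or linear boundaries. For small perturbations, every student that learns the mislabeled data inherits the teacher's non-robust accuracy. For large perturbations, a large margin recovers the teacher. Perturbations can also make a hard task easy.

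The results have limits. Theorem 4.3 needs noise in the data and a Lipschitz attack field, which excludes the exact gradients of general ReLU networks. It discards failed attacks, and its finite-sample part uses samples that are independent of the teacher. Its constants grow rapidly with $\epsilon/\sigma$ and $\epsilon H$, so it does not predict accuracies on image benchmarks. Theorem 4.5 removes the noise assumption and this growth, but it uses a margin in input space or a Lipschitz constraint. We do not prove that unregularized gradient descent on a deep network maximizes that margin. Theorem 4.7 concerns a constructed family of teachers.

## A Proofs for Sections 3.2, 4.1 and 4.2

### A.1 Curvature

**Proof of Lemma 3.4.** The projection $\Pi$ is 1-Lipschitz. Hence $v_t$ has Lipschitz constant at most $\sup\|\nabla^2f_t\|/\gamma$. Wherever $Dv_t$ exists, $\|Dv_t\,u\|\le\|\nabla^2f_t\,u\|/\gamma$ for all $u$. It thus suffices to bound the Frobenius norm of the Hessian.

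(a) Let $z_l=W_lh_{l-1}+b_l$, let $P_l$ be the Jacobian of $x\mapsto z_l$, and let $r_l$ be the gradient of $f_t$ with respect to $h_l$. The chain rule gives
$$\nabla^2f_t=\sum_{l=1}^LP_l^\top\operatorname{diag}\big(\phi''(z_l)\odot r_l\big)P_l.$$
We have $\|P_l\|\le B^l$. The diagonal matrix has Frobenius norm at most $\beta\|r_l\|\le\beta B^{L-l+1}$. So each summand has Frobenius norm at most $\beta B^{L+l+1}\le\beta B^{2L+1}$.

(b) By Gaussian integration by parts, the smoothed score has Hessian $r^{-1}\mathbb E[\nabla f_t(x+r\xi)\xi^\top]$. The coordinates of $\xi$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, bounds the squared Frobenius norm by $r^{-2}\mathbb E\|\nabla f_t(x+r\xi)\|^2\le\Lambda^2/r^2$. ∎

### A.2 Rare Events

Write $\rho(A)=\sqrt{2\ln(1/\mu(A))}$. We first bound the effect of one step on $\rho$. The idea is to compare the $q$-th power of the step's likelihood ratio with the likelihood ratio of a step $q$ times as long, which has mean one.

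> **Lemma A.1.** Let $S(x)=x+w(x)$, where $w$ is $\lambda$-Lipschitz with $\lambda<1/2$. Suppose that $\|w\|\le\alpha$ with $\alpha>0$, and that $\|Dw\|_F\le h$ almost everywhere. Put $b=\sqrt{\alpha^2/\sigma^2+3h^2}$. Then every set $A$ satisfies
> $$\rho(SA)\ge(1-2\lambda)\rho(A)-b.$$

*Proof.* Let $q\ge1$ satisfy $q\lambda\le1/2$. The map $x\mapsto x+qw(x)$ is a bi-Lipschitz bijection of $\mathbb R^d$ with positive Jacobian determinant. Define
$$Z_q(x)=\frac{p(x+qw(x))}{p(x)}\det\big(I+qDw(x)\big).$$
Changing variables gives $\int Z_q\,d\mu=1$ and $\mu(SA)=\int_AZ_1\,d\mu$. We may therefore assume $\mu(A)>0$.

Write $x+w=(1-\frac1q)x+\frac1q(x+qw)$. Assumption 3.1 gives
$$q\ln\frac{p(x+w)}{p(x)}-\ln\frac{p(x+qw)}{p(x)}\le\frac{q(q-1)\alpha^2}{2\sigma^2}.$$

Every complex eigenvalue $a$ of $Dw$ satisfies $q|a|\le1/2$. Expand the logarithms and use $q^k-q\le q(q-1)(k-1)q^{k-2}$:
$$q\ln|1+a|-\ln|1+qa|\le\sum_{k\ge2}\frac{q^k-q}{k}|a|^k\le q(q-1)|a|^2\sum_{k\ge2}\frac{k-1}{k}2^{2-k}\le\frac32q(q-1)|a|^2.$$
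By Schur's inequality, the squared moduli of the eigenvalues sum to at most $h^2$. The last two displays therefore give $Z_1^q\le e^{q(q-1)b^2/2}Z_q$. Hölder's inequality yields
$$\mu(SA)\le e^{(q-1)b^2/2}\mu(A)^{1-1/q}.$$
With $\rho=\rho(A)$, this reads $\rho(SA)^2\ge(1-1/q)\rho^2-(q-1)b^2$.

Let $c=\max(b,2\lambda\rho)$. If $\rho>c$, then $q=\rho/c$ is admissible and gives $\rho(SA)^2\ge(\rho-c)^2$. If $\rho\le c$, then $\rho(SA)\ge0\ge\rho-c$. In both cases $\rho(SA)\ge\rho-c\ge(1-2\lambda)\rho-b$. ∎

**Proof of Theorem 4.1.** Let $\alpha=\epsilon/J$, so that $\alpha\kappa\le1/8$. The inverse $S_t^{-1}$ is $\frac87$-Lipschitz, and its displacement is $-\alpha\,v_t\circ S_t^{-1}$. Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. Thus Lemma A.1 applies to both $S_t$ and $S_t^{-1}$, with $\lambda=\frac87\alpha\kappa$ and $h=\frac87\alpha H$.

Since $3(8/7)^2<4$, we have $b\le\alpha K$. We also have $1-\frac{16}7u\ge e^{-3u}$ on $[0,\frac18]$, by convexity and a check of the endpoints. Each step therefore satisfies $\rho(S_t^{\pm1}A)\ge e^{-3\alpha\kappa}\rho(A)-\alpha K$. Iterating at most $J$ times gives
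$$\rho(S_t^jA)\ge e^{-3\epsilon\kappa}\rho(A)-\epsilon K.$$
Since $\rho\ge0$, this is the first claim. The two displayed inequalities are the case $j=-J$ applied to $A$ and the case $j=J$ applied to $T_t^{-1}A$. ∎

**Proof of Corollary 4.2.** (a) Let $A=\{\|\nabla f\|<\gamma\}$ and $\alpha=\epsilon/J$. For $u\notin A$, Taylor's theorem gives
$$tf(S_tu)-tf(u)\ge\alpha\gamma-\alpha^2\gamma\kappa/2\ge\alpha\gamma/2.$$
By Theorem 4.1, outside a set of measure $2J\Psi(\mu(A))$, no point $S_t^jx$ with $t=\pm1$ and $0\le j<J$ lies in $A$. If also $|f(x)|<\gamma\epsilon/2$, then $tf(T_tx)>0$ for both $t$, and the attack succeeds. The same argument with $-J\le j<0$ gives $tf(T_t^{-1}x)<0$ for both $t$, and hence $x\in\mathcal U$.

(b) Each target has conditional probability at most $1/(C-1)$. Therefore
$$\mathrm{err}(G)\le\frac1{C-1}\sum_t\mathbb P[G(T_tx)\ne F(T_tx)]\le2\Psi(\mu(G\ne F)).\qquad∎$$

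### A.3 Learning

**Proof of Theorem 4.3.** Let $A_t=\{z\in\mathcal U:F(z)=t\ne G(z)\}$. By the definition of $\mathcal U$, we have $x\in T_t^{-1}A_t$ exactly when $F(x)\ne t$ and $F(T_tx)=t\ne G(T_tx)$. Thus
$$\mathrm{err}(G)=\frac1{C-1}\sum_t\mu(T_t^{-1}A_t).$$
Theorem 4.1 gives $\mu(A_t)\le\Psi(\mu(T_t^{-1}A_t))\le\Psi((C-1)\,\mathrm{err}(G))$. Summing over $t$ proves the first claim.

The event $\{F(x)=y,\ x\in\mathcal U\}$ has probability $\mathrm{Acc}(F)-\mathrm{Rob}(F)$. On this event $G$ is correct unless $x\in\bigcup_tA_t$. This proves (1).

For the last claim we use the following bound of Blumer et al. (1989), under the usual measurability conditions. Take $N\ge V$ independent samples and a family of sets with VC dimension at most $V$. The probability that some set of measure greater than $\eta$ contains no sample is at most $2(2eN/V)^V2^{-\eta N/2}$.

We apply it to the $N$ draws $(x^{\rm adv},y^{\rm adv})$ and the sets $\{(z,t):F(z)=t\ne G(z)\}$. These are intersections of the error sets with one fixed set, so their VC dimension is at most $V$. The set belonging to $G$ has measure $\mathrm{err}(G)$, and it contains no draw if $G$ fits the training set. ∎

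**Proof of Proposition 4.4.** (a) Every successful adversarial example lies in $\mathcal U$. Take $G=F$ on $\mathcal U$ and $G\ne F$ elsewhere.

(b) By a union bound, with probability at least $1-2e^{-r^2/2}$, all $N$ samples satisfy $|x_1|<\sigma(\sqrt{2\ln N}+r)$. Every example then satisfies $y^{\rm adv}x_1^{\rm adv}>\sigma r$. The network
$$g(z)=(-z_1)_+-(z_1)_++2(z_1-\sigma r/2)_+-2(-z_1-\sigma r/2)_+$$
has the sign of $z_1$ for $|z_1|>\sigma r$, and the opposite sign for $0<|z_1|<\sigma r$. It fits the data, and its accuracy is at most $\mathbb P[|x_1|\ge\sigma r]\le2e^{-r^2/2}$.

(c) Let $\mu=\mathcal N(0,I)$, $y=F(x)$, and
$$f(x)=x_1+h(x),\qquad h(x)=\frac1d\sum_{i\ge2}\cos(\sqrt d\,x_i).$$
Then $1\le\|\nabla f\|\le\sqrt2$ and $\|\nabla^2f\|\le1$. With $\gamma=2$, $J=1$ and projection onto the unit ball, the attack is $T_tx=x+t\nabla f(x)/8$. It raises $tf$ by at least $\frac18-\frac1{128}>\frac19$. So $\mathcal U$ contains $\{|f|<1/9\}$, which has measure $\Omega(1)$.

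The phases $\theta_i=\sqrt d\,x_i$ are independent and asymptotically uniform modulo $2\pi$. For $i\ge2$, the attack maps $\theta_i$ to $\theta_i-\frac t8\sin\theta_i$. By Chebyshev's inequality, $h(x)\to0$ and $h(T_tx)\to tc$ in probability, where
$$c=\frac1{2\pi}\int_0^{2\pi}\sin\theta\,\sin\Big(\frac{\sin\theta}8\Big)\,d\theta>0.$$
The student that equals $\operatorname{sgn}h$ where $|h|>c/2$, and $-F$ elsewhere, has the stated properties. ∎

## B Proofs for Section 4.3

**Proof of Theorem 4.5.** Define
$$D_g(x,t)=\sup_u\Big\{-t\big[g(x+u)-g(x)-\langle\nabla f(x),u\rangle\big]-\frac{\|u\|^2}{2\epsilon}\Big\}.$$
Taking $u=0$ shows that $D_g\ge0$. In the minimum that defines $m_g(x+\epsilon t\nabla f(x),t)$, write the argument of $g$ as $x+u$. The penalty becomes $\|u-\epsilon t\nabla f(x)\|^2/(2\epsilon)$, and expanding it gives
$$m_g(x+\epsilon t\nabla f(x),t)=t\,g(x)+\frac\epsilon2\|\nabla f(x)\|^2-D_g(x,t).$$
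Consequently,
$$\Delta(g)=\mathbb E\big[y^{\rm adv}(f-g)(x)\big]+\mathbb E\,D_g(x,y^{\rm adv}).\tag{2}$$

(a) Flatness gives $D_f=0$ almost surely. For a general $\Lambda$-Lipschitz $f$, substitute $u=\epsilon u'$ in $D_f/\epsilon$. The expression to be maximized is at most $2\Lambda\|u'\|-\|u'\|^2/2$. So $D_f/\epsilon\le2\Lambda^2$, and only $\|u'\|\le4\Lambda$ matters. Hence $D_f/\epsilon\to0$ for both values of $t$ wherever $f$ is differentiable. Dominated convergence finishes the proof.

(b) The first term of (2) vanishes, so $\Delta(g)\ge0$. Euler's identity gives $\langle\nabla f(x),x\rangle=f(x)$. For $u=rx$ with $r\ge0$, the bracket in $D_g$ therefore equals $r(g-f)(x)$. For one of the two values of $t$, optimizing over $r$ gives
$$D_g(x,t)\ge\frac{\epsilon\,(g-f)(x)^2}{2\|x\|^2}.$$
That value has conditional probability $1/2$, and $D_g\ge0$ for the other value. The claim follows from (2).

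(c) Since $g$ is $\epsilon$-flat,
$$D_g(x,t)\ge\sup_u\Big\{-t\langle\nabla(g-f)(x),u\rangle-\frac{\|u\|^2}{\epsilon}\Big\}=\frac\epsilon4\|\nabla(g-f)(x)\|^2.$$
Let $a=(\mathbb E\|\nabla(g-f)\|^2)^{1/2}$. Since $\mathbb Ey^{\rm adv}=0$, the first term of (2) is at least $-\sqrt{\operatorname{Var}_\mu(g-f)}\ge-c_\mu a$. Thus $\epsilon a^2/4-c_\mu a\le\Delta(g)_+$, which implies $a\le4c_\mu/\epsilon+2\sqrt{\Delta(g)_+/\epsilon}$. A second use of the Poincaré inequality gives the claim. ∎

Below we use a standard bound (Nemirovski et al., 2009). Let $\mathcal L$ be convex on a closed convex set. Run $N$ projected stochastic subgradient steps of size $\lambda$ from $a^0$, with unbiased subgradients whose second moment is at most $s^2$. For every feasible $a^*$, the average iterate $\bar a$ satisfies
$$\mathbb E\mathcal L(\bar a)\le\mathcal L(a^*)+\frac{\|a^*-a^0\|^2}{2\lambda N}+\frac{\lambda s^2}2.\tag{3}$$

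**Proof of Corollary 4.6.** (a) Here $\|\nabla f(x)\|=1$ and $y^{\rm adv}f(x^{\rm adv})=y^{\rm adv}f(x)+\epsilon$ almost surely. A 1-Lipschitz $g$ satisfies $m_g(z,t)\ge tg(z)-\epsilon/2$. Substituting these into the definition of $\Delta$ gives the first claim. For the second, Jensen's inequality gives
$$-\mathbb E[y^{\rm adv}g(x^{\rm adv})]\le\ln\mathbb Ee^{-y^{\rm adv}g(x^{\rm adv})}\le\ln\mathbb Ee^{|f(x)|}-\epsilon.$$
Hence $\Delta(g)\le\mathbb E|f(x)|+\ln\mathbb Ee^{|f(x)|}\le2\ln\mathbb Ee^{|f(x)|}$.

(b) We have $\|x^{\rm adv}\|\le2R$, and every minimizer in $m_g$ satisfies $\|u\|\le2\epsilon\Lambda\le2R$. It follows that $|m_g|\le3\Lambda R$ on the data. By homogeneity, $|m_g-m_{g'}|\le4R\zeta$ whenever $g$ and $g'$ are $\zeta$-close on the unit sphere. Hoeffding's inequality on the net shows that, with probability at least $1-\delta$, every empirical average margin is within
$$8R\zeta+3\Lambda R\sqrt{2\ln(2Q/\delta)/N}$$
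of its mean. The empirical maximizer loses at most twice this amount.

(c) The margin is a minimum of affine functions of $a$, so it is concave. At a minimizer $u$, the vector $y^{\rm adv}\Phi(x^{\rm adv}+u)$ is a supergradient, and its norm is at most $4R$. Apply (3) to $-M$ with $a^0=0$ and $\lambda=\Lambda/(4R\sqrt N)$. ∎

## C Proofs for Section 4.4

**Proof of Theorem 4.7(a).** Put $s=\sqrt d\,\langle w,x\rangle$ and $s'=\sqrt d\,\langle w,x^{\rm adv}\rangle$.

*Step 1: the adversarial distribution.* The attack fixes the component of $x$ orthogonal to $w$, and
$$s'=s-\tfrac12\operatorname{sgn}\big(\psi(s)\psi'(s)\big).$$
The function $\psi$ is positive on $(0,\frac12)$ and negative on $(\frac12,1)$. A shift by $\pm\frac12$ therefore flips its sign, so $y^{\rm adv}=\operatorname{sgn}f_w(x^{\rm adv})$ almost surely.

The value $s'$ determines $s$ modulo 1, and hence the direction of the shift. So $s\mapsto s'$ is a piecewise translation that is bijective up to null sets. Let $\varphi$ be the standard normal density. At almost every $u$, the density of $\langle w,x^{\rm adv}\rangle$ equals either $\varphi(u+\epsilon)$ or $\varphi(u-\epsilon)$. The total variation distance between the laws of $(x^{\rm adv},y^{\rm adv})$ and $(x,y)$ is thus at most $\epsilon\int|\varphi'|\le\epsilon$.

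*Step 2: the first gradient step.* Let $h$ be a bounded 1-periodic function with Fourier coefficients $\hat h_k$. Then
$$\mathbb Eh(s)=\sum_k\hat h_ke^{-2\pi^2k^2d},\qquad\mathbb E[\langle w,x\rangle h(s)]=\sum_k2\pi ik\sqrt d\,\hat h_ke^{-2\pi^2k^2d}.$$
The function $\operatorname{sgn}\psi'$ has mean $\frac34-\frac14=\frac12$ over one period. Hence
$$\mathbb E[y^{\rm adv}x^{\rm adv}]=\big(\epsilon\,\mathbb E\operatorname{sgn}\psi'(s)-\mathbb E[\langle w,x\rangle\operatorname{sgn}\psi(s)]\big)w=\big(\epsilon/2+O(e^{-d})\big)w.$$

At initialization $g=0$ and all units are active. The first step therefore sets $w_{jr}=r\hat w$, where
$$\hat w=\frac{4d}N\sum_{n=1}^Ny_n^{\rm adv}x_n^{\rm adv}.$$
Since $4d\cdot\epsilon/2=\sqrt d$, we obtain $\mathbb E\|\hat w-\sqrt d\,w\|^2=O(d^3/N)=O(d^{-5})$. For a fresh example, put $\hat s=\langle\hat w,x^{\rm adv}\rangle$. The second moment matrix of $x^{\rm adv}$ has norm at most $(1+\epsilon)^2$, so $\mathbb E(\hat s-s')^2=O(d^{-5})$.

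*Step 3: a good output layer.* The student is now linear in $a$, with features $\Phi_{jr}=(r\hat s+j/8)_+$. These satisfy $\mathbb E\|\Phi\|^2=O(d^3)$. We construct $a^\circ$ such that
$$\Gamma(u):=\sum_{j,r}a^\circ_{jr}(ru+j/8)_+=\psi(u)\qquad\text{for }|u|\le d.$$
The kinks of $\psi$ lie at odd multiples of $1/8$, where its slope jumps by $\pm4$. Match each kink in $(-d,d)$ by one unit with coefficient $\pm4$. What remains is affine on $[-d,d]$, with values $O(d^2)$. On this interval the two units with $j=8d$ equal $d\pm u$, so they represent the remainder with coefficients $O(d)$. Thus $\|a^\circ\|_1=O(d)$, and $\Gamma$ is $O(d)$-Lipschitz.

Let $a^*=d\,a^\circ$. Its hinge loss is at most
$$\big(1-d\,y^{\rm adv}\Gamma(s')\big)_++O(d^2)\,|\hat s-s'|.$$
The second term has mean $O(d^{-1/2})$ by Step 2. On $\{|s'|\le d\}$, the first term is at most the indicator of $\{|\psi(s')|<1/d\}$. By Step 1, this event has probability at most $O(1/d)+\epsilon$. On $\{|s'|>d\}$, the first term is at most $1+O(d^2)|s'|$. Since $|s'|\le|s|+\frac12$, this part contributes $e^{-\Omega(d)}$. So the expected hinge loss of $a^*$ is $O(d^{-1/2})$.

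*Step 4: training the output layer.* Apply (3) conditionally on $\hat w$, with $\|a^*-a^0\|=O(d^2)$ and $\lambda=d^{-7/2}$, and then average over $\hat w$. All three terms are $O(d^{-1/2})$. The hinge loss bounds the classification error on the adversarial distribution. By Step 1, the clean error exceeds that error by at most $\epsilon$. ∎

**Proof of Theorem 4.7(b).** For large $d$, there are $Q=\lceil e^{d/20}\rceil$ unit vectors with pairwise inner products in $[-\frac12,\frac12]$. Indeed, a pair of random normalized sign vectors violates this condition with probability at most $2e^{-d/8}$, and a union bound applies.

Let $F_w=\operatorname{sgn}f_w$. The function $\operatorname{sgn}\psi$ has mean zero, and its Fourier coefficients have modulus at most one. For distinct $w,w'$ in the family,
$$|\mathbb E[F_wF_{w'}]|\le\sum_{k,l\ne0}e^{-2\pi^2d\|kw+lw'\|^2}\le\sum_{k,l\ne0}e^{-\pi^2d(k^2+l^2)}\le\frac1Q.$$
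The Gram matrix of the functions $F_w$ therefore has norm at most 2. It follows that $\sum_w\mathbb E[hF_w]^2\le2$ whenever $|h|\le1$. With $\tau=e^{-d/100}$, at most $2/\tau^2$ of the vectors satisfy $|\mathbb E[hF_w]|>\tau$.

Write each query as $q(x,y)=q_0(x)+y\,q_1(x)$, where $|q_1|\le1$. Let the oracle return $\mathbb Eq_0$ whenever this answer is valid, and the exact mean otherwise. Fix the algorithm's random seed, and consider the run in which every answer is $\mathbb Eq_0$. This run does not depend on $w$. It involves at most $1/\tau$ functions $q_1$ and one output classifier.

All but $2(1/\tau+1)/\tau^2\le4/\tau^3$ of the teachers have correlation at most $\tau$ in absolute value with each of these functions. For those teachers this run is the actual one, and the accuracy is at most $\frac12+\frac\tau2$. The remaining teachers form a fraction at most $4\tau^2$ of the family. Averaging over the seed and over $w$, the accuracy is at most $\frac12+\frac\tau2+4\tau^2\le\frac12+\tau$. Some $w$ therefore satisfies the claimed bound. ∎
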